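# A PHASE TRANSITION IN PROBIT DIRICHLET RANDOM EFFECTS MODELS

Claude

*Autonomous unpublished manuscript*

In a probit model with one random effect per binary response, the scale of the coefficients is not identified. We determine what the posterior does with this scale when the random effects have a Dirichlet process prior with precision $m$. We assume that the data follow an ordinary probit model, as they do when the true random effects are normal, that the covariates are bounded, and that the priors on the coefficients and the base variance have compact support. Let $r$ be the number of distinct values of the true linear predictor minus the number of coefficients. For a finite design without ties, $r$ is the residual degrees of freedom. If $m<r$, the posterior of the slopes concentrates at rate $n^{-1/2}$ on the attenuated, population-averaged values, and its limit is the usual normal limit convolved with an explicit random measure. If $m>r$ and the design is finite without ties, the posterior converges to a fixed distribution with a density. If $m$ has a gamma prior and $r\ge1$, the slopes have asymptotically the same posterior as in a model with no random effects.

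**1. Introduction.** Random effects are added to a binary regression to represent differences between subjects that the covariates miss. With a probit link and one response per subject, the model is

$$P(Y_i=1\mid X_i=x,\psi_i)=\Phi(x'\beta+\psi_i),\qquad \psi_i\sim G,\quad i=1,\dots,n.\tag{1}$$

Kyung, Gill and Casella (2010) took $G\sim\mathcal{DP}(m,N(0,\tau^2))$, the Dirichlet process with precision $m$ and a normal base measure. For a Scottish election survey they obtained shorter credible intervals than under normal random effects, for every coefficient, and attributed the gain to the richer model.

The comparison is delicate, because

$$\int\Phi(t\,x'\gamma+\psi)\,N(d\psi\mid0,t^2-1)=\Phi(x'\gamma)\qquad\text{for all }t\ge1.\tag{2}$$

No amount of data can distinguish coefficients $\gamma$ with no random effects from larger coefficients $t\gamma$ with normal random effects. The normal random effects model reflects this by leaving the scale uncertain. Can the Dirichlet model become certain of the scale nevertheless? We show that it can, and that the outcome is decided by comparing $m$ with the residual degrees of freedom of the design.

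1.1. *Background.* The attenuation in (2) is classical [Zeger, Liang and Albert (1988)]. Dirichlet processes were used in generalized linear models by Mukhopadhyay and Gelfand (1997), and their operating characteristics as random effects priors were studied by Antonelli, Trippa and Haneuse (2016). Li, Müller and Lin (2011) dealt with the confounding of the intercept and the mean of $G$. Kyung, Gill and Casella (2009) analyzed the shortening of intervals in the linear model, where the slopes are identified.

In a regular partially identified model, the posterior tends to the conditional prior on the identified set [Moon and Schorfheide (2012), Gustafson (2015)]. In singular models it may select a small part of that set [Watanabe (2009)]. The closest precedent for our threshold is due to Rousseau and Mengersen (2011), who showed that an overfitted finite mixture empties its extra components when the Dirichlet parameters are below half the dimension of a component. The dimension in our threshold comes from the design instead.

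For Dirichlet process mixtures with a finite true mixing distribution, Hairault, Robert and Rousseau (2022) gave an upper bound on the marginal likelihood. Ascolani (2026) gave a lower bound containing the factor $n^{-m/2}$, and showed for location mixtures that the excess stick-breaking mass is at most $n^{-1/2+\delta}$. The factor $n^{-m/2}$ arises here for the same reason. His argument uses an inequality that bounds the distance between mixing distributions by the distance between the mixtures, and (2) rules out such an inequality for our model. We replace it with anticoncentration bounds for the prior. These give the exact rate and the limiting posterior.

1.2. *Summary.* Section 2 states the assumptions and reduces the likelihood to finitely many constraints. Section 3 bounds the prior probability of nearly satisfying them. Section 4 finds the limiting posterior on each side of the threshold, and Section 5 treats a gamma prior on $m$. Section 6 applies the results to credible intervals, and Section 7 discusses their scope. The prior bounds are proved in two appendices.

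**2. Models and likelihoods.** Write

$$F_G(t)=\int\Phi(t+\psi)\,G(d\psi),\qquad F_{\beta,G}(x)=F_G(x'\beta).$$

We use the following assumptions throughout.

**(A1)** The pairs $(X_i,Y_i)$ are i.i.d., with $P(Y_i=1\mid X_i=x)=F_0(x)=\Phi(x'\gamma)$. The law $Q$ of $X_i$ has bounded support $\mathcal X$ spanning $\mathbb R^p$, $p\ge2$, and the first covariate equals 1.

**(A2)** Under the prior, $\beta$ is independent of $(\tau,G)$. Its density $\pi$ is the restriction of a positive continuous function to a compact box $\Theta$ with $\gamma$ in its interior. The law of $\tau$ is supported in a compact subset of $(0,\infty)$, and $G\mid\tau\sim\mathcal{DP}(m,N(0,\tau^2))$.

Let $N\le\infty$ be the number of distinct values of $x'\gamma$ on $\mathcal X$, and put

$$r=N-p.$$

We denote the prior by $\Pi_m$, and the likelihood ratio of $(\beta,G)$ to the truth by $\Lambda_n$. Let $\psi_*$ be the location of the largest atom of $G$ and $1-\rho$ its mass. Set $\theta=\beta+\psi_*e_1$, so that $\theta$ and $\beta$ differ only in the intercept. Positive constants $c,C$ may change from line to line. They do not depend on $m$ unless $m$, or an upper bound for it, has been fixed.

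2.1. *A finite set of constraints.* Fix a finite $k$ with $\max(2,p)\le k\le N$, and put $d=k-p$. Choose points of $\mathcal X$ with $x_1'\gamma<\dots<x_k'\gamma$. Let the cell $\mathcal C_j$ be the part of $\mathcal X$ in a small ball about $x_j$. For a function $f$ on $\mathcal X$ define

$$Sf=\int xf\,dQ,\qquad Tf=\Big(\int f\,dQ(\cdot\mid \mathcal C_j)\Big)_{j\le k},$$

and let

$$\mathcal B_\epsilon=\{(\beta,G):\beta\in\Theta,\ |(S,T)(F_{\beta,G}-F_0)|\le\epsilon\}.\tag{3}$$

Let $\mathcal N_\epsilon$ be the set of $G$ such that $(\beta,G)\in\mathcal B_\epsilon$ for some $\beta$. With the total variation norm,

$$(\beta,G)\in\mathcal B_\epsilon,\quad\|G-\tilde G\|\le s\quad\Longrightarrow\quad(\beta,\tilde G)\in\mathcal B_{\epsilon+Cs}.\tag{4}$$

The map $\beta\mapsto S(F_{\beta,G}-F_0)$ is the gradient of

$$\int\Big\{\int_0^{x'\beta}F_G(t)\,dt-x'\beta\,F_0(x)\Big\}\,dQ.$$

This function is strictly convex, and it is coercive because $F_0$ is bounded away from 0 and 1. The map therefore has a unique zero $\beta(G)\in\mathbb R^p$. The remaining lack of fit is

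$$\Psi(G)=T(F_{\beta(G),G}-F_0).$$

LEMMA 1. *If the cells are small enough, there are $\epsilon_0,c_0,K_0>0$ such that the following hold whenever $(\beta,G)\in\mathcal B_\epsilon$ with $\epsilon\le\epsilon_0$.*

(a) *$\beta$ is separated, meaning that $\tilde x'\beta-x'\beta\ge c_0$ for $x\in \mathcal C_j$ and $\tilde x\in \mathcal C_{j+1}$.*

(b) *$G[-K_0,K_0]\ge c$.*

(c) *$|\beta-\beta(G)|\le C\epsilon$ and $|\Psi(G)|\le C\epsilon$.*

PROOF. The functions $F_{\beta,G}$, $\beta\in\Theta$, are uniformly Lipschitz. For small cells and small $\epsilon_0$, it follows that $F_G(\tilde x'\beta)-F_G(x'\beta)\ge c_0$. This gives (a), since $F_G$ is increasing and 1-Lipschitz. It also gives (b), since an atom outside a large interval contributes at most $c_0/2$ times its mass to the difference.

By (b), the Hessian $\int xx'F_G'(x'\tilde\beta)\,dQ$ has all eigenvalues at least $c$ when $|\tilde\beta-\beta|\le1$. The gradient at $\beta$ has norm at most $\epsilon$, so (c) follows after reducing $\epsilon_0$. □

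The vector $\beta$ has a bounded density and is independent of the variables that generate $G$. Conditionally on those variables, (c) gives

$$\Pi_m(\mathcal B_s\mid\cdot\,)\le Cs^p\,1\{G\in\mathcal N_s\}\qquad\text{for all }s>0.\tag{5}$$

2.2. *From the likelihood to the prior.* The constraints in (3) can be tested at rate $n^{-1/2}$.

LEMMA 2. *There are events $\mathcal A_K$ for the data, of true probability at least $1-C/K^2$, such that for every prior event $E$,*

$$\mathrm E_0\Big[1_{\mathcal A_K}\int_E\Lambda_n\,d\Pi_m\Big]\le C_K\sum_{j\ge1}e^{-cj^2}\,\Pi_m(E\cap\mathcal B_{j/\sqrt n}).\tag{6}$$

PROOF. Let $u(x)$ be the bounded vector consisting of $x$ and the $1_{\mathcal C_j}(x)/Q(\mathcal C_j)$. Let $\mathcal A_K$ be the event

$$\Big|\sum_iu(X_i)\{Y_i-F_0(X_i)\}\Big|\le K\sqrt n.$$

Chebyshev's inequality gives its true probability. Under $(\beta,G)$ each summand has mean $(S,T)(F_{\beta,G}-F_0)$. Outside $\mathcal B_{(j-1)/\sqrt n}$, Hoeffding's inequality therefore gives $\mathrm E_0[\Lambda_n1_{\mathcal A_K}]=P_{\beta,G}(\mathcal A_K)\le C_Ke^{-cj^2}$. Integrate and sum over $j$. □

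**3. The prior mass near the truth.** There are two evident ways to reach $\mathcal B_\epsilon$. The prior can put all but $\epsilon$ of the mass of $G$ on one atom, and then place $\theta$ within $\epsilon$ of $\gamma$. This has probability of order $\epsilon^{m+p}$. Alternatively, $G$ can remain spread out and meet the $k$ cell constraints by chance, which suggests a probability of order $\epsilon^{d+p}$. We must show that no intermediate configuration does better.

Use the stick-breaking representation [Sethuraman (1994)] with a fixed number $L$ of terms, chosen in Appendix A.1:

$$G=\sum_{j=1}^LW_j\delta_{\psi_j}+R\,G',\qquad R_j=1-\sum_{i\le j}W_i,\qquad R=R_L.\tag{7}$$

Given $\tau$, the locations are i.i.d. normal, $G'$ is a copy of $G$, and these are independent of each other and of $W$. The ratios $R_j/R_{j-1}$ are independent $\mathrm{Beta}(m,1)$ variables, so $W$ has density

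$$f_m(W)=\frac{m^LR^{m-1}}{R_1\cdots R_{L-1}}\tag{8}$$

on $\{W_j>0,\ R>0\}$. The order in (7) is size-biased. Dividing by the probability of selecting given atoms in a given order shows that ordered $J$-tuples of distinct atoms have mass intensity

$$m^J\Big(1-\sum_jw_j\Big)^{m-1}\prod_{j=1}^J\frac{dw_j}{w_j}.\tag{9}$$

Their locations and the normalized remainder are distributed as in (7).

PROPOSITION 1. (a) *For fixed $m>d$ there is $\delta>0$ such that, for all $\epsilon,\eta>0$,*

$$\Pi_m(\mathcal B_\epsilon,\ R\le\eta)\le C\epsilon^k(\eta+\epsilon)^\delta.$$

(b) *If $d\ge1$, then $\Pi_m(\mathcal B_\epsilon)\le C(1+m)^k\epsilon^{p+1/4}$ for all $m\ge1/2$ and $\epsilon>0$.*

PROPOSITION 2. *Fix $0<m_1<d$. There is a bounded nonincreasing function $\omega$, with $\omega(M)\to0$ as $M\to\infty$, such that*

$$\Pi_m(\mathcal B_\epsilon,\ \rho\ge M\epsilon)\le\epsilon^{p+m}\,\omega(M)$$

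*for all $0<m\le m_1$, $\epsilon>0$ and $M\ge0$.*

The proofs are in Appendices A and B, respectively.

**4. The posterior for fixed precision.** We now turn these bounds into limit theorems.

4.1. *Below the threshold.* Let $\varphi$ be the standard normal density, and define

$$\langle f,g\rangle=\int\frac{fg}{F_0(1-F_0)}\,dQ,\qquad \dot F(x)=\varphi(x'\gamma)\,x,\qquad I=\langle\dot F,\dot F'\rangle.$$

Thus $I$ is the information matrix of the ordinary probit model. Let $\hat\gamma$ be the maximum likelihood estimator in that model.

For a probability measure $H$ put $v_H(x)=F_H(x'\gamma)-\Phi(x'\gamma)$. Decompose it as

$$v_H=\dot F'B_H+v_H^\perp,\qquad B_H=I^{-1}\langle\dot F,v_H\rangle.$$

Let $\mathbb W$ be the centered Gaussian linear process with covariance $\langle\cdot,\cdot\rangle$. Finally, define a finite nonzero measure by

$$\nu(dH)=\mathrm E\big[\pi(\gamma-ze_1)\,\mathcal{DP}(dH\mid m,N(-z,\tau^2))\big],$$

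where $\tau$ has its prior law and $z\mid\tau\sim N(0,\tau^2)$.

THEOREM 1. *Assume* (A1), (A2) *and $0<m<r$.*

1. *$n^{(p+m)/2}\int\Lambda_n\,d\Pi_m$ converges in distribution to a positive finite random variable.*
2. *For every $M_n\to\infty$, the posterior probability of $\{\rho>M_n/\sqrt n\}$ tends to zero in probability.*
3. *The measure*
$$\exp\big\{w\,\mathbb W(v_H^\perp)-\tfrac12w^2\|v_H^\perp\|^2\big\}\,w^{m-1}dw\,\nu(dH),\qquad w>0,\tag{10}$$
*is almost surely finite. Let $\mathbb K$ be the law of $-wB_H$ under its normalization. The posterior law of $\sqrt n(\theta-\hat\gamma)$ converges in distribution, as a random probability measure with the weak topology, to*
$$N(0,I^{-1})*\mathbb K.$$

The reference measure in (10) is a mixture of the infinite-dimensional Lebesgue measures of Tsilevich, Vershik and Yor (2001). The kernel $\mathbb K$ depends only on the part of $\mathbb W$ orthogonal to the probit scores.

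PROOF. Choose $k$ with $d>m$. Put $h=\sqrt n(\theta-\gamma)$, $w=\sqrt n\rho$ and $\mathcal L_M=\{|h|\le M,\ w\le M\}$.

We first bound the contribution from outside $\mathcal L_M$. Since $\beta(\delta_{\psi_*})=\gamma-\psi_*e_1$, (4) and Lemma 1(c) give, for a small constant $c$, for $j\le cM$ and for large $n$,

$$\mathcal B_{j/\sqrt n}\setminus\mathcal L_M\subset\{\rho>cM/\sqrt n\}.$$

Apply Proposition 2 to the terms of (6), using $\omega(0)$ when $j>cM$. For $n\ge n(M)$ we obtain

$$\mathrm E_0\Big[1_{\mathcal A_K}\int_{\mathcal L_M^c}\Lambda_n\,d\Pi_m\Big]\le C_K\,n^{-(p+m)/2}\,\tilde\omega(M),\qquad\tilde\omega(M)\to0.\tag{11}$$

This bound is uniform in $m\le m_1<d$. The same argument over the whole space shows that $n^{(p+m)/2}\int\Lambda_n\,d\Pi_m$ is bounded in probability.

On $\mathcal L_M$, let $H$ be the normalized remainder of $G$, translated by $-\psi_*$. At most one atom has mass above $1/2$. Hence (9) with $J=1$ shows that, for large $n$, the prior on $\mathcal L_M$ is exactly

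$$n^{-(p+m)/2}\,\pi\Big(\gamma+\frac h{\sqrt n}-\psi_*e_1\Big)\,dh\ \frac{m\,w^{m-1}dw}{1-w/\sqrt n}\ P(d\tau,d\psi_*,dH).\tag{12}$$

Under $P$, $\psi_*\mid\tau\sim N(0,\tau^2)$ and $H\mid\tau,\psi_*\sim\mathcal{DP}(m,N(-\psi_*,\tau^2))$. After multiplication by $n^{(p+m)/2}$, the $(h,w,H)$ marginal of (12) converges in total variation to $m\,dh\,w^{m-1}dw\,\nu(dH)$.

For fixed $(h,w,H)$, the function $\sqrt n(F_{\beta,G}-F_0)$ converges uniformly to $g=\dot F'h+wv_H$. Expanding the Bernoulli likelihood gives

$$\log\Lambda_n=\mathbb W_n(g)-\tfrac12\|g\|^2+o_P(1),\qquad\mathbb W_n(g)=\frac1{\sqrt n}\sum_i\frac{g(X_i)\{Y_i-F_0(X_i)\}}{F_0(X_i)\{1-F_0(X_i)\}}.\tag{13}$$

Both $\Lambda_n$ and $\exp\{\mathbb W_n(g)-\|g\|^2/2\}$ have second moments bounded uniformly on $\mathcal L_M$. Their difference thus tends to zero in mean. By dominated convergence it still does so after integration over $\mathcal L_M$.

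The functions $\Phi(x'\gamma+\psi)$, $\psi\in[-\infty,\infty]$, are uniformly Lipschitz in $\arctan\psi$. So $\mathbb W_n$ converges weakly to a continuous version of $\mathbb W$ on this class, jointly with $\mathbb W_n(\dot F)$ [van der Vaart (1998), Example 19.7]. The integrals over $\mathcal L_M$ are continuous functionals of these processes. Also $\sqrt n(\hat\gamma-\gamma)=I^{-1}\mathbb W_n(\dot F)+o_P(1)$. It follows that the rescaled, unnormalized posterior on $\mathcal L_M$ converges in distribution, jointly with $\sqrt n(\hat\gamma-\gamma)$, to the restriction of

$$m\exp\{\mathbb W(g)-\tfrac12\|g\|^2\}\,dh\,w^{m-1}dw\,\nu(dH).$$

The masses of these restrictions are positive and increase with $M$. They are tight, because the rescaled marginal likelihood is tight, so they have an almost surely finite limit. By (11) we may now let $M\to\infty$ [Billingsley (1999), Theorem 3.2]. This proves parts 1 and 2.

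For part 3, put $\Delta=I^{-1}\mathbb W(\dot F)$ and write $g=\dot F'(h+wB_H)+wv_H^\perp$. Completing the square shows that $h-\Delta$ is $N(-wB_H,I^{-1})$ given $(w,H)$. The marginal of $(w,H)$ is proportional to (10). □

4.2. *Above the threshold.* Suppose that $\mathcal X$ is finite and that $x'\gamma$ takes different values at its points. The second condition holds for almost every $\gamma$. Take $k=N$ and singleton cells. The likelihood then depends on $(\beta,G)$ only through $z=TF_{\beta,G}\in\mathbb R^N$. Put $z_0=TF_0$.

For separated $\beta$, the affine map $W\mapsto z$ given by (7) has rank $N$ almost surely (Appendix A.2). Integrate $f_m$ over its fibers, divide by the Jacobian, and average over $\tau$, the locations and $G'$. This defines a version $q_\beta$ of the prior density of $z$ given $\beta$. For other $\beta\in\Theta$, Lemma 1 keeps $z$ away from $z_0$, and we put $q_\beta=0$ near $z_0$.

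THEOREM 2. *Assume* (A1), (A2), *a finite design without ties, and $m>r$. Then $n^{N/2}\int\Lambda_n\,d\Pi_m$ is bounded away from zero and infinity in probability. The posterior of $\beta$ converges in total variation, in probability, to the distribution with density proportional to*

$$\pi(\beta)\,q_\beta(z_0).$$

*This density is positive in a neighborhood of $t\gamma$ whenever $t>1$ and $t\gamma$ is interior to $\Theta$.*

PROOF. Let $\chi_\eta(R)$ be continuous, equal to 0 for $R\le\eta/2$, equal to 1 for $R\ge\eta$, and linear in between. Define $q_\beta^\eta$ as above with $f_m\chi_\eta$ in place of $f_m$.

The function $f_m\chi_\eta$, extended by zero, is bounded and is discontinuous only on the hyperplanes $W_j=0$. The affine map retains rank $N$ after any one column is deleted, so each fiber meets these hyperplanes in a null set. The fiber integral is therefore continuous in $z$. It is at most $C_\eta/D$, where $D$ is defined in Appendix A.1 and $\mathrm E D^{-1}<\infty$. Thus $q^\eta_\beta$ is continuous at $z_0$ and bounded near $z_0$, uniformly in $\beta$.

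Proposition 1(a) now gives $\int\pi(\beta)q^\eta_\beta(z_0)\,d\beta\le C$, independently of $\eta$. By monotone convergence, $\pi q^\eta_\beta(z_0)\to\pi q_\beta(z_0)$ in $L^1(d\beta)$ as $\eta\downarrow0$.

We next prove positivity. By (2), $z_0$ is the mean of the curve $\psi\mapsto TF_{t\gamma,\delta_\psi}$ under a normal distribution with full support. The curve lies in no hyperplane (Lemma 3), so $z_0$ is interior to its convex hull. By Steinitz's theorem, $z_0$ is interior to the convex hull of $2N$ points of the curve. This persists under small changes in $\beta$ and in those $2N$ locations. Since $L>2N$, the fiber over $z_0$ then contains a point with all $W_j>0$ and $R>0$, whatever the other locations and $G'$ may be. Hence $q_\beta(z_0)>0$ near $t\gamma$. Such a $t$ exists by (A2).

For $M\ge1$ put

$$c_n(M)=\int_{|y|\le M}\Lambda_n(z_0+y/\sqrt n)\,dy.$$

The binomial likelihood expansion shows that $c_n(M)$ is bounded away from zero and infinity in probability. Restrict the prior to $|z-z_0|\le M/\sqrt n$ and weight it by $\chi_\eta$. The unnormalized posterior density of $\beta$, multiplied by $n^{N/2}$, then differs from $c_n(M)\pi(\beta)q^\eta_\beta(z_0)$ by $o_P(1)$ in $L^1$.

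By (6) and Proposition 1(a), the expected omitted mass on $\mathcal A_K$, on the same scale, has limit superior at most

$$C_K\Big(\eta^\delta+\sum_{j>M}j^Ne^{-cj^2}\Big).$$

Since $c_n(M)\ge c_n(1)$, the result follows on letting $\eta\to0$ and $M\to\infty$, and then $K\to\infty$. □

**5. Estimating the precision parameter.** For a finite design without ties and fixed $m\ne r$, the two theorems show that the marginal likelihood ratio has exact order

$$n^{-\{p+\min(m,r)\}/2}.$$

When $r\ge1$ the data therefore favor small $m$. The gamma prior proposed by Kyung, Gill and Casella (2010) does not prevent this.

THEOREM 3. *Assume* (A1), (A2) *and $r\ge1$. Give $m$ a gamma prior with shape $a$ and scale $b$, independently of $(\beta,\tau)$. The posterior law of*

$$\big(\tfrac12m\log n,\ \sqrt n(\theta-\hat\gamma)\big)$$

*converges in total variation, in probability, to $\mathrm{gamma}(a,1)\otimes N(0,I^{-1})$.*

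PROOF. Take $k=p+1$, and measure unnormalized posterior mass in units of $n^{-p/2}(\log n)^{-a}$. By (6) and Proposition 1(b), the region $m\ge1/2$ contributes $O_P(n^{-1/8}(\log n)^a)$. By (11), the region with $m<1/2$ outside $\mathcal L_M$ has expected contribution at most $C_K\tilde\omega(M)$ on $\mathcal A_K$.

On the remaining region use (12) and put $y=\frac12m\log n$. The factor $n^{-m/2}$ times the prior of $m$ becomes a constant multiple of

$$(\log n)^{-a}\,y^{a-1}e^{-y}e^{-m/b}\,dy.$$

For fixed $y$ we have $m\to0$, and so

$$\int_0^Mmw^{m-1}dw\to1,\qquad\int_0^Mw\cdot mw^{m-1}dw\to0.$$

Both integrals are bounded for $m<1/2$.

Let $\Lambda_n^0(h)$ be the ordinary probit likelihood ratio at $\gamma+h/\sqrt n$. The two sets of success probabilities differ by at most $w/\sqrt n$ and stay away from 0 and 1. The Hellinger bound for product measures gives $\mathrm E_0|\Lambda_n-\Lambda^0_n(h)|\le Cw$.

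By dominated convergence and (13), the unnormalized posterior density of $(y,h)$ is therefore within $o_P(1)$, in $L^1$, of a positive constant times

$$y^{a-1}e^{-y}\exp\{h'\mathbb W_n(\dot F)-\tfrac12h'Ih\}\,1\{|h|\le M\}.$$

Normalize, and let $M\to\infty$. □

**6. Application to credible intervals.** Suppose that the data come from (1) with coefficients $\beta^*$ and $G=N(0,\tau_*^2)$, where $\tau_*>0$. Then (A1) holds with $\gamma=\beta^*/\sqrt{1+\tau_*^2}$.

COROLLARY 1. *In this setting assume* (A1) *and* (A2). *Consider the equal-tailed $1-\alpha$ credible interval for a slope $\beta_j$ with $\beta_j^*\ne0$.*

1. *Suppose that $m<r$, or that $m$ has a gamma prior and $r\ge1$. The interval has length $O_P(n^{-1/2})$, and it covers $\beta_j^*$ with probability tending to zero. Its length is at least $1-o_P(1)$ times that of the ordinary probit Wald interval.*
2. *Suppose that the design is finite without ties and $m>r$. The length is bounded away from zero in probability.*

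PROOF. In the first case, Theorems 1 and 3 put both endpoints within $O_P(n^{-1/2})$ of $\gamma_j\ne\beta^*_j$. Convolution cannot increase the largest probability that a distribution gives to an interval of specified length, and this gives the comparison. In the second case the limiting posterior has a density. □

For comparison, consider fitting normal random effects. Suppose that $\tau$ has a prior density and that the points $\gamma\sqrt{1+\tau^2}$ are interior to $\Theta$. The likelihood depends only on $\beta/\sqrt{1+\tau^2}$, which is estimated consistently. A change of variables shows that the posterior of $\beta$ tends to the law of $\gamma\sqrt{1+\tau^2}$, with the prior of $\tau$ reweighted by $(1+\tau^2)^{p/2}\pi(\gamma\sqrt{1+\tau^2})$. These intervals do not shrink.

In the first case of the corollary, then, the ratio of the Dirichlet interval length to the normal interval length tends to zero for every nonzero slope. This happens even though the normal model is exactly correct.

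The threshold is easy to compute. A study with $N$ dose levels and a nonzero slope has $r=N-2$. Main effects models for $2^2$ and $2^3$ factorial designs without ties have $r=1$ and $r=4$. If the linear predictor varies continuously, then $r=\infty$ and every fixed $m$ is below the threshold.

The Scottish survey includes age and many ordinal covariates, so its design has many more points than coefficients. Our results suggest an explanation for the short intervals reported there, which could be checked by comparing their centers with the ordinary probit estimates. We have not reanalyzed those data.

**7. Discussion.** The Dirichlet process has full weak support, so it might be expected to leave an unidentified parameter unresolved. Below the threshold it does the opposite. Emptying all but one atom costs $n^{-m/2}$, while a diffuse $G$ must pay $n^{-1/2}$ for each residual degree of freedom. The posterior takes the cheaper route, and its slopes then estimate the population-averaged coefficients. Adding design points can move a model with fixed $m$ across the threshold without making the scale identifiable.

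We have not treated the critical value $m=r$, or designs with ties when $m>r$. Assumption (A2) covers truncations of the usual normal and inverted gamma priors, but not the untruncated priors. Theorem 3 concerns the full posterior of $m$, not a plug-in estimate. Finally, repeated responses that share a random effect can identify its variance, and our results do not apply to that design.

## APPENDIX A: SMOOTHING BY THE WEIGHTS

**A.1. A determinant bound.** Put $\zeta_\beta(\psi)=TF_{\beta,\delta_\psi}\in\mathbb R^k$.

LEMMA 3. *There is $C_0$ such that, for every separated $\beta\in\Theta$,*

$$\big|\det\big(\zeta_\beta(\psi_j)-\zeta_\beta(\psi_0)\big)_{j=1}^k\big|\ge cD_0(\psi_0,\dots,\psi_k),\tag{14}$$

*where*

$$D_0=\min\Big(1,\min_{i\ne j}|\psi_i-\psi_j|\Big)^{k(k+1)/2}\exp\Big(-C_0\max_j\psi_j^2\Big).$$

PROOF. Order the $\psi_j$ and replace the columns by consecutive differences. By multilinearity, the determinant is an integral of $\det(\varphi(t_i+u_j))$. Here $u_j$ ranges over $(\psi_{j-1},\psi_j)$, and $t_i$ has the law of $X'\beta$ given $X\in \mathcal C_i$. The $t_i$ are bounded and increasing, with gaps at least $c_0$.

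Write $\varphi(t+u)=\sqrt{2\pi}\,\varphi(t)\varphi(u)e^{-tu}$. The Harish-Chandra–Itzykson–Zuber formula [Itzykson and Zuber (1980)] states that

$$\det(e^{-t_iu_j})=c_k\,V(-t)\,V(u)\int e^{-\operatorname{tr}\{\operatorname{diag}(t)\,U\operatorname{diag}(u)\,U^*\}}\,dU,$$

where $c_k>0$, $V$ is the Vandermonde product and $dU$ is Haar probability on the unitary group. Our integrand thus has constant sign, and its modulus is at least $cV(u)\exp(-C\max_ju_j^2)$. Restrict each $u_j$ to the middle third of its interval to obtain (14). □

We need two consequences. First, taking equally spaced points in (14) shows that $\xi'\zeta_\beta$ has oscillation at least $c$ on $[-1,1]$, for every unit vector $\xi$ and every separated $\beta\in\Theta$.

Second, for i.i.d. $N(0,\tau^2)$ locations, $P(D_0\le\eta\mid\tau)\le C\eta^{\delta_1}$ for some $\delta_1>0$. Let $L$ consist of more than $\max(2,2/\delta_1)$ disjoint blocks of $k+1$ indices, and let $D\le1$ be the largest value of $D_0$ over the blocks. Then $D$ is independent of $W$, and

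$$\mathrm E(D^{-2}\mid\tau)\le C.\tag{15}$$

**A.2. Passing to a coarser scale.** By (7),

$$TF_{\beta,G}=z'+\sum_jW_j\{\zeta_\beta(\psi_j)-z'\},\qquad z'=TF_{\beta,G'}.$$

The determinant in (14) is a signed sum of $k+1$ minors formed from the vectors $\zeta_\beta(\psi_j)-z'$. For separated $\beta$, this affine map of $W$ therefore has a $k\times k$ minor of modulus at least $cD$. Almost surely every block supplies a nonzero minor.

LEMMA 4. *Let $\epsilon\le\epsilon_0$ and $\epsilon\le s\le1$. Let $A$ be a set of weight vectors with $R\ge s$, and let $A^s$ be the set of weight vectors within $\ell^1$ distance $s/2$ of $A$. There is $C_1\ge1$ such that*

$$\Pi_m(\mathcal B_\epsilon,\ W\in A)\le C(1+m)^k\epsilon^p(\epsilon/s)^d\;\mathrm E\big[D^{-1};\ W\in A^s,\ G\in\mathcal N_{C_1s}\big].\tag{16}$$

PROOF. Divide the positive orthant into cubes of side $s/\{2L(1+m)\}$. On a cube that meets $A$, each $R_j$ is at least $s/2$ and varies by a factor at most $1+1/(1+m)$. By (8), $f_m$ varies on the cube by a factor at most $e2^L$.

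Fix $\beta$, $\tau$, the locations and $G'$. Suppose that some point of the cube gives $(\beta,G)\in\mathcal B_\epsilon$. Then $\beta$ is separated, and by (4) every point of the cube gives $(\beta,G)\in\mathcal B_{C_1s}$. Integrate first over the $k$ coordinates that form the large minor. This shows that $\mathcal B_\epsilon$ occupies at most a fraction $C(1+m)^k(\epsilon/s)^k/D$ of the cube.

Summing over cubes and averaging gives

$$\Pi_m(\mathcal B_\epsilon,\ W\in A)\le C(1+m)^k(\epsilon/s)^k\,\mathrm E[D^{-1};\ W\in A^s,\ \mathcal B_{C_1s}].$$

Now integrate over $\beta$ using (5). □

**A.3. Proof of Proposition 1.** We may assume $\epsilon\le\epsilon_0$. For $0<\mu<m$, Markov's inequality gives

$$P(R\le s)\le s^\mu\{m/(m-\mu)\}^L.$$

By (5), the region $R\le\epsilon$ contributes at most $C\epsilon^pP(R\le\epsilon)$. By (15) and (16), the region $s<R\le2s$, with $s=2^i\epsilon<1$, contributes at most

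$$C(1+m)^k\epsilon^p(\epsilon/s)^d\,P(R\le3s).$$

For (a), take $\mu\in(d,m)$ and $\delta=\mu-d$, and sum over $s<\eta$. For (b), take $\mu=1/4$ and sum over all $s$. □

## APPENDIX B: EXCLUDING A SECOND ATOM

Throughout this appendix $d\ge1$. We show that an additional atom is unlikely to preserve the fit.

**B.1. A small atom.** Here the randomness of its location is enough.

LEMMA 5. *There is $\delta_0\in(0,1)$ with the following property. Let $0<u\le\delta_0$, let $G^\circ$ be a positive measure of mass $1-u$, and let $\psi\sim N(0,\tau^2)$. For all $\ell\ge1$ and $s>0$,*

$$P(G^\circ+u\delta_\psi\in\mathcal N_s)\le C_\ell\{\log(2+u/s)\}^{-\ell}.$$

PROOF. We may assume $s\le u\le\epsilon_0$, and that $(\bar\beta,G^\circ+u\delta_{\bar\psi})\in\mathcal B_s$ for some $\bar\beta$ and $\bar\psi$. The function $\Phi$ and its derivatives are bounded on every horizontal strip. For complex $\beta$ near $\bar\beta$ and $|\operatorname{Im}\psi|<22$, consider

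$$S(F_{\beta,G^\circ}-F_0)+uSF_{\beta,\delta_\psi}.$$

This is $O(u)$ at $\bar\beta$. Its derivative in $\beta$ is $\Sigma+O(u+|\beta-\bar\beta|)$, where $\Sigma$ is a real symmetric matrix not depending on $\psi$. By Lemma 1(b), the eigenvalues of $\Sigma$ are at least $c$ if $\delta_0$ is small.

The contraction mapping theorem gives a zero $\beta(\psi)=\bar\beta+O(u)$ that is holomorphic in the strip. For real $\psi$ it is real, and so equals $\beta(G^\circ+u\delta_\psi)$.

Since $k>p$, there is a real unit vector $\xi$ orthogonal to the range of $\partial_\beta TF_{\beta,G^\circ}$ at $\bar\beta$. The function $\kappa(\psi)=u^{-1}\xi'\Psi(G^\circ+u\delta_\psi)$ extends holomorphically to the strip, where

$$\kappa(\psi)=u^{-1}\xi'T(F_{\bar\beta,G^\circ}-F_0)+\xi'\zeta_{\bar\beta}(\psi)+O(u).$$

The first term is a bounded constant, and the second has oscillation at least $c$ on $[-1,1]$. After reducing $\delta_0$ and dividing $\kappa$ by a constant, we have $|\kappa|\le1$ on the strip and $\max_{[-1,1]}|\kappa|\ge c$. By Lemma 1(c), the event in question implies $|\kappa(\psi)|\le Cs/u$.

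We use Cartan's minimum modulus estimate [Levin (1996), Lecture 11]. If $f$ is holomorphic and bounded by 1 near $|z|\le2e\varrho$, and $0<\eta<1$, then

$$\log|f(z)|\ge C\log(e/\eta)\log|f(0)|$$

on $|z|\le\varrho$, outside discs whose radii sum to at most $\eta\varrho$.

For integers $j$ put $M_j=-\log\max_{[j-1,j+1]}|\kappa|$. Apply the estimate with $\varrho=4$, centered at a point where this maximum is attained. Taking $\eta=1/8$ gives $M_{j\pm1}\le CM_j$, and hence $M_j\le C^{|j|+1}$. Letting $\eta$ vary gives

$$\int_{j-1}^{j+1}\big|\log|\kappa(\psi)|\big|^\ell\,d\psi\le C_\ell M_j^\ell.$$

Sum these bounds against the normal density to get $\mathrm E|\log|\kappa(\psi)||^\ell\le C_\ell$. Markov's inequality completes the proof. □

**B.2. Several large atoms.** Here a qualitative statement is enough.

LEMMA 6. *For $J\ge2$, we have $\Psi(\sum_{j=1}^Jw_j\delta_{\psi_j})\ne0$ for Lebesgue almost every probability vector $w$ and location vector $\psi$.*

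PROOF. By the implicit function theorem, this function of $(w,\psi)$ is real analytic, and it is continuous up to the boundary of the simplex. If it vanished on a set of positive measure, it would vanish identically.

In particular, $\Psi(G)=0$ for every $G=(1-u)\delta_0+u\delta_\psi$. We have $(\gamma,G)\in\mathcal B_{Cu}$, so for small $u$ Lemma 1(c) puts $\beta(G)$ in $\Theta$, whatever $\psi$ may be. Then $G\in\mathcal N_s$ for every $\psi$ and every $s>0$, contradicting Lemma 5. □

**B.3. Proof of Proposition 2.** All bounds below are uniform in $m\le m_1$. Put $\rho_L=1-\max_{j\le L}W_j\ge\rho$, and define

$$\mathcal J(s,M)=\mathrm E\big[D^{-1};\ R\le s,\ \rho_L\ge Ms,\ G\in\mathcal N_{C_1s}\big].$$

We first prove that

$$\mathcal J(s,M)\le s^m\omega_1(M),\tag{17}$$

where $\omega_1$ is bounded and nonincreasing and tends to zero. The case $s>1$ is immediate, so let $s\le1$.

Let $U$ be the largest of $W_1,\dots,W_L$ that does not exceed $\delta_0$, with $U=0$ if there is none. Suppose that $R\le s$ and $U\le\lambda s$, where $\lambda\ge1$. If $R_j<\delta_0$, then every later weight is at most $U$. Hence each $R_j$ lies in $[\delta_0,1]\cup[R,(L\lambda+1)s]$. Integrating (8) in the coordinates $R_1,\dots,R_L$ gives

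$$\begin{aligned}P(R\le s,\ U\le\lambda s)&\le\int_0^sm^LR^{m-1}\{C\log(2+\lambda)+\log(s/R)\}^{L-1}dR\\&\le Cs^m\log^{L-1}(2+\lambda),\end{aligned}\tag{18}$$

where the last step uses the substitution $R=se^{-y/m}$.

On $\{2^is<U\le2^{i+1}s\}$, apply Lemma 5 to the atom of weight $U$, with $\ell=2L+2$. By (15) and the Cauchy–Schwarz inequality,

$$\mathrm E[D^{-1};\ G\in\mathcal N_{C_1s}\mid W]\le C(1+i)^{-L-1}.$$

With (18), this region contributes at most $Cs^m(1+i)^{-2}$ to $\mathcal J$. The region $U\le s$ contributes at most $Cs^m$. Thus $\mathcal J(s,0)\le Cs^m$, and the region $U>2^{i_0}s$ contributes at most $Cs^m/(1+i_0)$.

Now fix $i_0$, put $\lambda_0=L2^{i_0}+1$, and take $M>\lambda_0$. It remains to consider

$$E=\{R\le s,\ U\le2^{i_0}s,\ \rho_L\ge Ms\},$$

which is empty unless $s\le1/M$. On $E$, the atoms among the first $L$ that have weight above $\delta_0$ carry all but at most $\lambda_0s$ of the mass. There are at least two of them, since $\rho_L>\lambda_0s$. Let $\bar G$ be their normalized sum.

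If $G\in\mathcal N_{C_1s}$ and $M$ is large, then (4) and Lemma 1(c) give $|\Psi(\bar G)|\le C\lambda_0/M$. In (9), change variables to the normalized weights and the remaining mass. Each weight exceeds $\delta_0$, so

$$P(E,\ G\in\mathcal N_{C_1s})\le C(\lambda_0s)^m\sum_{J=2}^L\sigma_J\{|\Psi|\le C\lambda_0/M\}.$$

Here $\sigma_J$ is the product of Lebesgue measure on the simplex and the prior law of $J$ locations. By Lemma 6, the sum tends to zero as $M\to\infty$.

By (15) and (18), $\mathrm E[D^{-2};E]\le C_{i_0}s^m$. The Cauchy–Schwarz inequality now shows that $E$ contributes $s^m\,o(1)$ to $\mathcal J$ as $M\to\infty$, uniformly in $s$. Letting $M\to\infty$ and then $i_0\to\infty$ proves (17).

To finish, we may assume $\epsilon\le\epsilon_0$. On $R\le\epsilon$ use (5) and $D\le1$. On $s<R\le2s$, with $s=2^i\epsilon<1$, use (16) with $A=\{s<R\le2s,\ \rho_L\ge M\epsilon\}$. Its enlargement satisfies

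$$A^s\subset\{R\le3s,\ \rho_L\ge M\epsilon-s\}.$$

By (17),

$$\Pi_m(\mathcal B_\epsilon,\ \rho\ge M\epsilon)\le C\epsilon^{p+m}\Big[\omega_1(M)+\sum_{i\ge0}2^{-i(d-m_1)}\,\omega_1\Big(\frac{(M2^{-i}-1)_+}{3}\Big)\Big].$$

Since $m_1<d$, the bracket is bounded, and it tends to zero as $M\to\infty$ by dominated convergence. □
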